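\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\tavg}{\tau_{\mathrm{avg}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\thmtitle}[1]{\mbox{}\textit{(#1).}}

\begin{document}

\title{Frequency Locking of Inter-Event Times in Planar Systems under Event-Triggered Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
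\maketitle

\begin{abstract}
This paper studies planar linear systems under the relative threshold triggering rule. When the closed loop eigenvalues are non-real and the threshold is small, the inter-event times are known to look periodic. We ask for which thresholds they really converge to a periodic sequence. Suppose that the feedback is non-zero, that the plant and closed loop matrices do not both commute with rotations, and that the plant is non-resonant: its matrix is not a non-zero nilpotent and does not have distinct non-zero eigenvalues with rational ratio. We prove that the rotation number of the \emph{angle map} is then a devil's staircase for small thresholds, with a step at every rational value. Hence convergence to a periodic sequence occurs for an open and dense set of small thresholds. The same holds for explicit classes of resonant systems, and for every plant matrix with almost every closed loop matrix that has non-real eigenvalues. The main step is to show, using valuations and the Ax--Schanuel theorem, that no iterate of the angle map is the identity. We also show, assuming only non-real closed loop eigenvalues, that the steps are exponentially thin in total, and that the initial state has an exponentially small effect on the asymptotic average inter-event time.
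\end{abstract}

\section{Introduction}

An event-triggered controller decides its own transmission times, so a scheduler that shares the channel needs to know what pattern these times will settle into. For a planar linear system whose closed loop response is oscillatory, simulations show inter-event times that rise and fall in an apparently periodic way. Two very different behaviors produce this picture. The inter-event times may lock onto a cycle of finitely many values, or they may never repeat and fill a whole interval. The designer's one tuning parameter is the triggering threshold. In this paper, we study how the two behaviors are distributed along the threshold axis.

\subsection{Literature review}

The relative threshold rule is due to Tabuada~\cite{T}. Periodic and chaotic inter-event sequences were reported in~\cite{VMB}. Postoyan, Sanfelice and Heemels~\cite{PSH} prove that, for planar systems with non-real closed loop eigenvalues and a small threshold, the inter-event times oscillate, and they estimate the period of the oscillation. These estimates are approximate and do not decide whether the sequence becomes periodic.

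Our starting point is the work of Rajan and Tallapragada~\cite{RT}. They reduce the problem to a circle map, the \emph{angle map}. When this map is a homeomorphism, they observe that a rational rotation number gives convergence to a periodic sequence, and they note that rationality cannot in general be settled numerically. In one of their examples the average inter-event time appears independent of the initial state, and the reason is left undetermined. Gleizer and Mazo~\cite{GM} state the same alternative between rational and irrational rotation numbers, characterize periodic patterns through invariant subspaces, and exhibit chaotic traffic at large thresholds. References~\cite{GM2,CWH} treat periodic event-triggered control, where only finitely many inter-event times are possible. To our knowledge, it was not known for the continuous rule whether locking occurs at all for arbitrarily small thresholds when the closed loop eigenvalues are non-real.

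For increasing families of circle maps, it is classical that a rational value $p/q$ persists on an interval of parameters unless the $q$-th iterate is the identity~\cite{Ar,H,KH}. The difficulty is to exclude this exception in a given family. It occurs at every rational value in Poncelet's porism for two ellipses, though it can fail for other ovals~\cite{CGM}. For Arnold's family it is excluded because the map is an entire function. That argument is unavailable for the angle map, which is defined implicitly and has complex branch points.

\subsection{Contributions}

We obtain three main results. The first two use the explicit condition~\ref{A1} below. It holds for every non-zero feedback if the plant is non-resonant, and for every stabilizing gain of the standard benchmark plant.

\begin{enumerate}[label=(\roman*)]
\item Let the closed loop matrix be invertible. For any threshold at which the inter-event time function is analytic and non-constant, no iterate of the angle map is the identity (Theorem~\ref{thm:porism}). The threshold need not be small.
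\item Let the closed loop eigenvalues be non-real, and exclude rotationally symmetric systems. Then every sufficiently small positive rational rotation number is locked on an interval of thresholds, and these intervals are dense near zero (Theorem~\ref{thm:stair}). For an arbitrary plant matrix, this holds for almost every closed loop matrix with non-real eigenvalues (Corollary~\ref{cor:ae}).
\item For every system with non-real closed loop eigenvalues and all small $s$, the thresholds in $(0,s)$ with rational rotation number have measure at most $\e^{-c/s}$. At a small threshold $\sigma$, the asymptotic average inter-event time varies by at most $\e^{-c/\sigma}$ over all initial states (Theorem~\ref{thm:rare}).
\end{enumerate}

The proof of (i) follows a hypothetical family of periodic orbits to the complex directions $x^Tx=0$. Glutsyuk~\cite{G} used these directions to study periodic orbits of billiards. We combine this idea with Ax's theorem~\cite{Ax}. The proof of (iii) uses the established methods of Neishtadt~\cite{N} and Arnold~\cite{Ar}. We do not settle (i) for the systems that violate~\ref{A1}.

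\subsection{Organization}

Section~\ref{sec:setup} describes the systems and the question. Section~\ref{sec:porism} proves (i), Section~\ref{sec:lock} proves (ii), and Section~\ref{sec:rare} proves (iii). Section~\ref{sec:ex} applies the results to standard plants, and Section~\ref{sec:concl} lists what remains open.

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm and $x_\theta:=[\cos\theta\ \ \sin\theta]^T$. Transposition never includes complex conjugation. Let $\iota:=[1\ \ i]^T$. The complex solutions of $x^Tx=0$ are the multiples of $\iota$ and $\bar\iota$. A real $2\times2$ matrix is \emph{conformal} if it commutes with all rotations, or equivalently, if $\iota$ is one of its eigenvectors. Measure means Lebesgue measure.

\section{Problem Setup}\label{sec:setup}

This section recalls the framework of~\cite{RT} and introduces our assumption on the plant.

\subsection{System Dynamics}

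Consider the system
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+BKx(t_k),\qquad t\in[t_k,t_{k+1}),
\end{equation}
with $x\in\R^2$. Let $F:=BK$ and $A_c:=A+F$. Throughout the paper $A_c$ is invertible. In applications it is Hurwitz, but we do not need this. Between events, $x(t_k+\tau)=G(\tau)x(t_k)$, where
\[
G(\tau):=I+\Psi(\tau)A_c,\qquad \Psi(\tau):=\int_0^\tau \e^{At}\,\dd t .
\]
We call $A$ \emph{resonant} if it is a non-zero nilpotent matrix, or if it has two distinct non-zero eigenvalues whose ratio is rational.

\begin{enumerate}[label=\textbf{(A\arabic*)},series=ass]
\item\label{A1} $F\neq0$ and one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item $A$ is not resonant.
\item $A$ has distinct real eigenvalues with $\lambda_1/\lambda_2=a/b$ for positive integers $a,b$, and $\eta_1^b\ne\eta_2^a$. Here $\eta_j:=l_jF\iota/(l_jA_c\iota)$, and $l_j$ is a real left eigenvector for $\lambda_j$.
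\item $\tr(A)=0$, and $A$ or $A+2F$ is conformal.
\end{enumerate}
\end{enumerate}
The denominators in (b) are non-zero because $l_jA_c$ is a non-zero real row vector.

\subsection{Triggering Rule}

For a threshold $\sigma\in(0,1)$, the events are generated by
\begin{equation}\label{eq:rule}
t_{k+1}=\min\{t>t_k:\norm{x(t)-x(t_k)}=\sigma\norm{x(t)}\}.
\end{equation}
The states $x$ and $x^+$ at two consecutive events, separated by time $\tau$, satisfy
\begin{subequations}\label{eq:step}
\begin{gather}
x^+-x=\Psi(\tau)A_cx,\label{eq:a}\\
Ax^++Fx=\e^{A\tau}A_cx,\label{eq:b}\\
x^Tx-2x^Tx^++(1-\sigma^2)(x^+)^Tx^+=0.\label{eq:c}
\end{gather}
\end{subequations}
The \emph{inter-event time function} is
\[
\tau_s(\theta):=\min\{\tau>0:x_\theta^TM(\tau)x_\theta=0\},\qquad M:=(G-I)^T(G-I)-\sigma^2G^TG .
\]
It has period $\pi$. We call $\sigma$ \emph{regular} if $\tau_s$ is finite and real analytic. By the implicit function theorem, this is so whenever the first zero exists and is simple for all $\theta$.

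For $x\neq0$, equation~\eqref{eq:c} gives $x^Tx^+>0$. So $G(\tau_s(\theta))x_\theta$ has a unique argument $\Phi(\theta)$ with $|\Phi(\theta)-\theta|<\pi/2$. We have $\Phi(\theta+\pi)=\Phi(\theta)+\pi$, and $\Phi$ is analytic if $\sigma$ is regular. The \emph{angle map} is the map induced by $\Phi$ on the circle $\R/\pi\Z$ of directions. If $\Phi$ is increasing, its rotation number is
\[
\rho(\sigma):=\lim_{n\to\infty}\frac{\Phi^n(\theta)-\theta}{n\pi}.
\]
We write $\tau_\sigma$ and $\Phi_\sigma$ when the threshold varies.

\begin{rem}\thmtitle{Rotationally symmetric systems}\label{rem:sym}
If $A$ and $A_c$ are both conformal, then~\eqref{eq:sys} and~\eqref{eq:rule} are invariant under rotations. Hence $\tau_s$ is constant and, when it is finite, $\Phi$ is a translation. \hfill$\bullet$
\end{rem}

\subsection{Objective}

We seek to describe the set of thresholds for which the inter-event times converge to a periodic sequence. We ask whether it contains intervals arbitrarily close to zero, which periods occur, and how large the set is.

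\section{Periodic points of the angle map}\label{sec:porism}

In this section, $F\ne0$, the threshold $\sigma$ is regular, and $\tau_s$ is not constant. By Remark~\ref{rem:sym}, $A$ and $A_c$ are not both conformal. We say that there is a \emph{porism} if $\Phi^q=\id+p\pi$ for some integers $p$ and $q\geq1$. Our aim is to rule this out under~\ref{A1}.

\subsection{Consequences of a porism}

The first lemma is a version of the root count in~\cite{RT}.

\begin{lem}\thmtitle{Each inter-event time occurs in at most two directions}\label{lem:two}
The function $\tau_s$ takes each value at most twice on $\R/\pi\Z$. In particular, it has a unique minimizer there.
\end{lem}
\begin{proof}
Fix a value $\tau^*$. Since $M$ is analytic and $M(0)\ne0$, we can write $M(\tau)=(\tau-\tau^*)^nM_1(\tau)$ with $M_1$ analytic and $M_1(\tau^*)\neq0$. As $\tau_s$ is analytic and non-constant, $x_\theta^TM_1(\tau_s(\theta))x_\theta=0$ for all $\theta$. The non-zero quadratic form $M_1(\tau^*)$ vanishes in at most two directions, which proves the first claim. If there were two minimizers, values slightly above the minimum would be taken four times.
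\end{proof}

Let $x_k(\theta)$ be the state at the $k$-th event when the initial state is $x_\theta$. Put $\tau_k:=\tau_s\circ\Phi^k$, and let $z_k:=\tan\Phi^k$ be the slope of $x_k$.

\begin{lem}\thmtitle{A porism has no short periods}\label{lem:short}
Suppose there is a porism. Then $\Phi$ is an increasing bijection, all $\tau_k$ and $z_k$ are non-constant, and $\Phi^2(\theta)-\theta\notin\pi\Z$ for every $\theta$.
\end{lem}
\begin{proof}
The map $\Phi$ is continuous, injective and commutes with translation by $\pi$. This gives the first two claims. If $\Phi^2(\theta)-\theta\in\pi\Z$, then $\Phi^2(\theta)=\theta$, because $|\Phi-\id|<\pi/2$. Monotonicity gives $\Phi(\theta)=\theta$, then $p=0$, and then $\Phi=\id$. By~\eqref{eq:rule}, every $x_\theta$ is then an eigenvector of $G(\tau_s(\theta))$ with eigenvalue $\alpha\in\{(1+\sigma)^{-1},(1-\sigma)^{-1}\}$. The functions $\det(G(\tau)-\alpha I)$ are analytic and non-zero at $\tau=0$, so their zeros are isolated. Hence $\tau_s$ is constant, a contradiction.
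\end{proof}

We now treat these functions of $\theta$ algebraically. Let $\cM$ be the field of fractions of the ring of complex valued real analytic functions on $\R$. We use two tools.

The first is the Ax--Schanuel theorem~\cite{Ax}: \emph{if analytic functions $f_1,\dots,f_n$, $n\ge1$, are linearly independent over $\Q$ modulo constants, then $\C(f_1,\dots,f_n,\e^{f_1},\dots,\e^{f_n})$ has transcendence degree at least $n+1$ over $\C$.}

The second is the theory of valuations~\cite{EP}. For a field $\C\subseteq\cK\subseteq\cM$, a \emph{valuation over $\cK$} is a Krull valuation $\nu$ of $\cM$ that vanishes on $\cK\setminus\{0\}$. One may think of $\nu$ as an order of vanishing. Its residue field contains $\cK$. Every valuation of a subfield extends to $\cM$. If $f\ne0$ is algebraic over $\cK$, then $\nu(f)=0$ for all valuations over $\cK$. If $f$ is transcendental over $\cK$, then some of them give $\nu(f)>0$ and others give $\nu(f)<0$.

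For a vector $x$, let $\nu(x)$ be the smallest valuation of a component. This is unchanged by invertible matrices over $\cK$. We say that step $k$ \emph{collapses} under $\nu$ if $\nu(x_{k+1})>\nu(x_k)$, and that it \emph{explodes} if $\nu(x_{k+1})<\nu(x_k)$. Equations~\eqref{eq:step} are homogeneous, so we may divide $x=x_k$ and $x^+=x_{k+1}$ by a common scalar. By~\eqref{eq:c}, we can choose it so that the residue of $(x,x^+)$ is
\begin{equation}\label{eq:res}
(\iota,0)\ \text{ in a collapse},\qquad (0,\iota)\ \text{ in an explosion},
\end{equation}
or the same with $\bar\iota$ in place of $\iota$. Since $A$ and $F$ are real, the two choices are treated identically, and we write only $\iota$. By~\eqref{eq:b},
\begin{equation}\label{eq:expl}
\nu(\e^{A\tau_k}A_cx_k)<\nu(x_k)\quad\Longrightarrow\quad\text{step $k$ explodes}.
\end{equation}

\begin{lem}\thmtitle{Collapses and explosions occur together}\label{lem:bal}
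Suppose there is a porism, and fix $\cK$. Then some step collapses under some valuation over $\cK$ if and only if some step explodes under some valuation over $\cK$.
\end{lem}
\begin{proof}
There is a non-zero $\Lambda\in\cM$ with $x_{k+q}=\Lambda x_k$ for all $k$. If there is no collapse, then $\nu(x_k)$ is non-increasing in $k$ for every $\nu$ over $\cK$, so $\nu(\Lambda)\le0$ for every such $\nu$. Therefore $\Lambda$ is algebraic over $\cK$ and $\nu(\Lambda)=0$. It follows that $\nu(x_k)$ is independent of $k$, so there is no explosion. The converse is symmetric.
\end{proof}

\subsection{Plants for which the balance fails}

For eigenvalues $\lambda_j$ of $A$ with left eigenvectors $l_j$, put $y_{j,k}:=\e^{\lambda_j\tau_k}$. By~\eqref{eq:b},
\begin{equation}\label{eq:y}
l_j(Ax_{k+1}+Fx_k)=y_{j,k}\,l_jA_cx_k .
\end{equation}

\begin{lem}\thmtitle{Scalar plants, rational nodes, foci and Jordan blocks}\label{lem:four}
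There is no porism in any of the following cases:
\begin{enumerate}[label=(\roman*),nosep]
\item $A$ is a multiple of $I$;
\item condition~\ref{A1}(b) holds;
\item $A$ has non-real eigenvalues with non-zero real part;
\item $A$ is not diagonalizable and its eigenvalue is non-zero.
\end{enumerate}
\end{lem}
\begin{proof}
Suppose there is a porism.

(i) Take $\cK=\C$. Here $\Psi(\tau_k)=\psi_kI$ with $\psi_k$ non-constant. By~\eqref{eq:a}, step $0$ explodes under a valuation with $\nu(\psi_0)<0$. So some step collapses. Taking residues in $\det[x^+-x,\ A_cx]=0$ gives $\det[\iota,\ A_c\iota]=0$. Thus $A_c$ and $A$ are both conformal, a contradiction.

(ii) Take $\cK=\C$. We have $y_{1,k}^b=y_{2,k}^a$. A valuation with $\nu(y_{1,0})<0$ therefore has $\nu(y_{2,0})<0$, and step $0$ explodes by~\eqref{eq:expl}. So some step $k$ collapses. By~\eqref{eq:res} and~\eqref{eq:y}, the residue of $y_{j,k}$ is then $\eta_j$. Hence $\eta_1^b=\eta_2^a$, a contradiction.

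For the remaining cases, let $\tau_{k_1},\dots,\tau_{k_n}$ be a basis of the $\Q$-span of all the $\tau_k$ modulo constants. We have $1\le n\le q$.

(iii) Let $\cK$ be generated over $\C$ by the functions $h_k:=y_{1,k}/y_{2,k}$. Its transcendence degree is at most $n$. If step $k$ collapses under a valuation over $\cK$, then~\eqref{eq:y} gives
\[
(l_1F\iota)(l_2A_c\iota)=h_k\,(l_2F\iota)(l_1A_c\iota)
\]
in the residue field. As $h_k\notin\C$, both sides vanish. Neither $F\iota$ nor $A_c\iota$ is zero, so $l_jF\iota=l_jA_c\iota=0$ for one and the same $j$. Then $\lambda_jl_j\iota=l_jA\iota=0$. Thus $\iota$, $A\iota$ and $A_c\iota$ all lie on the line $\ker l_j$, and both matrices are conformal. This is excluded, so there is no collapse, and hence no explosion.

If some $y_{1,k}$ were transcendental over $\cK$, there would be a valuation over $\cK$ with $\nu(y_{1,k})=\nu(y_{2,k})<0$, which gives an explosion. So all $y_{j,k}$ are algebraic over $\cK$. The $2n$ functions $\lambda_j\tau_{k_r}$ and their exponentials therefore generate a field of transcendence degree at most $2n$. But these functions are independent over $\Q$ modulo constants, because the $\tau_k$ are real and $\lambda_1,\lambda_2$ are linearly independent over $\R$. This contradicts the Ax--Schanuel theorem.

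(iv) Write $A=\lambda I+N$, so that $\e^{A\tau}=\e^{\lambda\tau}(I+\tau N)$. Let $\cK$ be generated over $\C$ by the $\tau_k$. If step $k$ collapses, then~\eqref{eq:b} gives
\[
\det[F\iota,\ A_c\iota]+\tau_k\det[F\iota,\ NA_c\iota]=0,
\]
so both determinants vanish. The vector $A_c\iota$ is not a multiple of a real vector, so it is not an eigenvector of $N$. Hence $F\iota=0$, which contradicts $F\ne0$. So there is no collapse and no explosion. Since $I+\tau_kN$ is invertible over $\cK$, \eqref{eq:expl} shows that every $\e^{\lambda\tau_k}$ is algebraic over $\cK$. As $\cK$ has transcendence degree at most $n$, this again contradicts the Ax--Schanuel theorem.
\end{proof}

\begin{lem}\thmtitle{Plants with zero trace}\label{lem:trace}
There is no porism if~\ref{A1}(c) holds.
\end{lem}
\begin{proof}
Suppose there is a porism. By Lemma~\ref{lem:four}(i), $A\ne0$. The mean of $A$ and $A+2F$ is $A_c$, so exactly one of these two matrices is conformal. Since $A^2$ is scalar, $\cosh(At)=c(t)I$ for a scalar function $c$. Therefore
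\[
I+\tfrac12A\Psi(\tau)=c(\tau/2)\,\e^{A\tau/2}=\beta(\tau)\Psi(\tau),\qquad
\beta(\tau):=\frac{c(\tau/2)}{2\int_0^{\tau/2}c(t)\,\dd t},
\]
where $\beta$ is meromorphic and non-constant. With $e:=x^+-x$, equation~\eqref{eq:a} yields
\begin{equation}\label{eq:beta}
A_cx=(\beta I-\tfrac12A)e,\qquad A_cx^+=(\beta I+\tfrac12A+F)e .
\end{equation}
Take the determinant of each equation with $e$ and use~\eqref{eq:res}. An explosion forces $A$ to be conformal, and a collapse forces $A+2F$ to be conformal. By Lemma~\ref{lem:bal} with $\cK=\C$, neither occurs. We reach a contradiction by constructing one of them.

Regard $\beta$ as a variable and let $X,X^+$ be the vectors $x,x^+$ that~\eqref{eq:beta} assigns to $e=[1\ \ \zeta]^T$. Then $X^+-X=e$. Put
\[
P(\beta,\zeta):=e^Te-\sigma^2(X^+)^TX^+ .
\]
By hypothesis, there is $\beta_*\in\C$ such that one of $X,X^+$ vanishes at $(\beta_*,i)$. The other equals $\pm\iota$, so $P(\beta_*,i)=0$.

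We claim that $P(\beta_*,\cdot)\not\equiv0$. Otherwise the linear map $e\mapsto\sigma X^+$ at $\beta_*$ is complex orthogonal. It is then invertible, so it is $X$ that vanishes at $e=\iota$, and $A$ is conformal. The map preserves the line $\C\iota$ and hence also the line $\C\bar\iota$. At $e=\bar\iota$ we thus have $X\in\C\bar\iota$, while $A_cX=(\beta_*I-\frac12A)\bar\iota=2\beta_*\bar\iota\neq0$. So $A_c$ is conformal too, which is excluded.

Let $\beta_0:=\beta(\tau_0)$ and let $\zeta_0$ be the slope of $x_1-x_0$. If the direction of $x_1-x_0$ were a rational function of $\beta_0$, then by~\eqref{eq:beta} so would be the direction of $x_0$. This is impossible, since $\tau_s$ takes each non-extreme value in two directions. As $P(\beta_0,\zeta_0)=0$, the element $\zeta_0$ has degree exactly two over $\C(\beta_0)$. Hence $P=P_1(\beta)P_2(\beta,\zeta)$ with $P_2$ irreducible, and the claim gives $P_2(\beta_*,i)=0$. A branch of the curve $P_2=0$ at this point defines a valuation of $\C(\beta_0,\zeta_0)$ under which $(\beta_0,\zeta_0)$ has residue $(\beta_*,i)$. Under any extension of it to $\cM$, step $0$ collapses or explodes.
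\end{proof}

\subsection{Non-resonant plants with real eigenvalues}

In the remaining case we use the Ax--Schanuel theorem to turn consecutive directions into independent variables. We can then differentiate with respect to them separately.

\begin{lem}\thmtitle{Irrational or zero eigenvalue ratio}\label{lem:real}
There is no porism if $A$ has real eigenvalues $\lambda_1$ and $\lambda_2\neq0$ such that $\lambda_1/\lambda_2$ is irrational or zero.
\end{lem}
\begin{proof}
Suppose there is a porism, and choose $l_1,l_2$ real. Since $\tau_q=\tau_0$, there is a least $m\ge1$ for which $\tau_m$ is a real linear combination of $1,\tau_0,\dots,\tau_{m-1}$. These $m+1$ functions are linearly independent. We establish three claims.

\textbf{Claim (a):} $m\geq2$.

If $m=1$, then $\tau_s\circ\Phi$ is an affine function of $\tau_s$. Both have the same range, so the affine function is the identity or a reflection. In either case $\tau_s\circ\Phi^2=\tau_s$. Then $\Phi^2$ fixes the unique minimizer of $\tau_s$ modulo $\pi$, contrary to Lemma~\ref{lem:short}.

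\medskip
Let $\cK_r$ be the field of all elements of $\cM$ that are algebraic over $\C(z_0,\dots,z_r)$, and let $d_r\le r+1$ be its transcendence degree. By~\eqref{eq:c}, the ratio of the first components of $x_{k+1}$ and $x_k$ solves a quadratic equation over $\R(z_k,z_{k+1})$. Hence $x_r\in\cK_r^2$, and
\begin{equation}\label{eq:psi}
\psi_{j,k}:=\int_0^{\tau_k}\e^{\lambda_jt}\,\dd t=\frac{l_j(x_{k+1}-x_k)}{l_jA_cx_k},\qquad y_{j,k}=1+\lambda_j\psi_{j,k}
\end{equation}
are algebraic over $\R(z_k,z_{k+1})$. The denominator is non-zero in $\cM$ because $z_k$ is non-constant. Let $n_r$ be the dimension of the $\Q$-span of $\{\lambda_j\tau_k: j=1,2,\ k<r\}$ modulo constants.

\textbf{Claim (b):} $z_0,\dots,z_m$ are algebraically independent, and $n_{m+1}-n_m\le d_{m+1}-d_m\le1$.

Let $r\in\{m,m+1\}$. If the ratio is irrational, then $n_m=2m$. The $\tau_k$ with $k<r$ contribute at most $m$ to a transcendence degree, so the Ax--Schanuel theorem gives $d_r+m\geq n_r+1$. If $\lambda_1=0$, then $n_m=m$ and $\tau_k=\psi_{1,k}\in\cK_r$ for $k<r$, so $d_r\ge n_r+1$. In both cases $d_r\geq m+1+n_r-n_m$. Taking $r=m$ and then $r=m+1$ proves the claim.

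\textbf{Claim (c):} $x_{m+1}\in\cK_m^2$.

By~\eqref{eq:c}, $x_{m+1}$ lies on a non-degenerate conic defined over $\cK_m$. It suffices to show that it also lies on a line defined over $\cK_m$. If $\lambda_1=0$, then $\psi_{1,m}=\tau_m\in\cK_m$ by the choice of $m$, and~\eqref{eq:psi} gives such a line. If the ratio is irrational, Claim (b) gives integers $(a,b)\ne(0,0)$ with $y_{1,m}^ay_{2,m}^b\in\cK_m$. Suppose $x_{m+1}\notin\cK_m^2$. Then step $m$ explodes under some valuation over $\cK_m$. Since $\lambda_jl_j\iota\neq0$, equations~\eqref{eq:res} and~\eqref{eq:y} give $\nu(y_{1,m})=\nu(y_{2,m})<0$. So $a+b=0$ and $y_{1,m}/y_{2,m}\in\cK_m$. By~\eqref{eq:y}, this puts $x_{m+1}$ on a line over $\cK_m$ after all. This proves the claim.

\medskip
Claims (b) and (c) give $n_{m+1}=n_m$. So a non-zero integer power of each $y_{j,m}$ is a constant times a product of integer powers of the $y_{1,k},y_{2,k}$ with $k<m$. If $\lambda_1=0$, then in addition $\psi_{1,m}$ is an affine combination of the $\psi_{1,k}$ with $k<m$. These identities, together with~\eqref{eq:c}, hold in the field $\mathcal L$ generated over $\R$ by the components of $x_0,\dots,x_{m+1}$.

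The field $\mathcal L$ is a finite extension of the rational function field $\R(z_0,\dots,z_m)$. Choose a primitive element. At a generic $\theta$, its value is a simple real root of its specialized minimal polynomial. The implicit function theorem therefore embeds $\mathcal L$ in the field of real meromorphic functions on an open box in $\R^{m+1}$, with $z_0,\dots,z_m$ as coordinates. From now on we work on this box. Composing with $\Phi$ in Claim (b) shows that $z_1,\dots,z_{m+1}$ are algebraically independent, so $\partial z_{m+1}/\partial z_0\not\equiv0$. Shrink the box so that all functions in use are analytic, and so that this derivative, the $y_{j,k}$ and the $l_jA_cx_k$ have no zeros.

Put $T_{j,k}:=\lambda_j^{-1}\log|y_{j,k}|$ if $\lambda_j\ne0$, and $T_{j,k}:=\psi_{j,k}$ otherwise. By the identities above, each $T_{j,m}$ is an affine combination of the $T_{1,k},T_{2,k}$ with $k<m$. Each of these depends only on $z_k$ and $z_{k+1}$. As $m\ge2$, none depends on both $z_0$ and $z_m$. Writing a dot for $\partial/\partial z_m$, we conclude that
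\[
\dot\psi_{j,m}=g_j\,(1+\lambda_j\psi_{j,m}),\qquad\text{where $g_j:=\dot T_{j,m}$ is independent of $z_0$.}
\]

Rescale $(x_m,x_{m+1})$ to $(x,x+e)$, where $x$ is a unit vector that depends only on $z_m$. Put $v:=A_cx$, so that $l_je=\psi_{j,m}\,l_jv$. Differentiation gives $\dot e=De+w$, where the real matrix $D$ and the vector $w$ are defined by
\[
l_jD=\Big(\lambda_jg_j+\frac{l_j\dot v}{l_jv}\Big)l_j,\qquad l_jw=g_j\,l_jv .
\]
Both are independent of $z_0$, the eigenvalues of $D$ are real, and
\begin{equation}\label{eq:Aw}
Aw=Dv-A_c\dot x .
\end{equation}
Let $\kappa:=\sigma^2/(1-\sigma^2)$ and $\xi:=e-\kappa x$. Equation~\eqref{eq:c} says that $\norm{\xi}^2=\kappa+\kappa^2$. Differentiating it, we get
\[
\xi^TD\xi+\xi^T(\kappa Dx+w-\kappa\dot x)=0 .
\]
As $z_0$ alone varies, the coefficients stay fixed and $\xi$ traces an arc of a circle centered at the origin. So the equation holds on the whole circle, and its even and odd parts vanish separately. Thus $D$ is skew-symmetric. Its eigenvalues are real, so $D=0$, and then $w=\kappa\dot x$. Now~\eqref{eq:Aw} gives $(A_c+\kappa A)\dot x=0$. The direction of $\dot x$ varies with $z_m$, so $A_c=-\kappa A$.

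A real eigenvector of $A$ is then an eigenvector of every $G(\tau)$. Its direction is fixed by the angle map, contrary to Lemma~\ref{lem:short}.
\end{proof}

We can now state the main result of this section.

\begin{thm}\thmtitle{No iterate of the angle map is the identity}\label{thm:porism}
Consider system~\eqref{eq:sys} under rule~\eqref{eq:rule}, with $A_c$ invertible, and let~\ref{A1} hold. Let $\sigma\in(0,1)$ be a regular threshold for which $\tau_s$ is not constant. Then $\Phi^q\ne\id+p\pi$ for all integers $p$ and $q\ge1$. Consequently, the angle map has only finitely many periodic points of each period.
\end{thm}
\begin{proof}
A non-resonant matrix falls under Lemma~\ref{lem:four}(i), (iii) or (iv), or under Lemma~\ref{lem:real}. Conditions (b) and (c) of~\ref{A1} are covered by Lemma~\ref{lem:four}(ii) and Lemma~\ref{lem:trace}. For the last claim, $\Phi^q-\id-p\pi$ is analytic, $\pi$-periodic and not identically zero, and it can vanish only if $|p|<q/2$.
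\end{proof}

\section{Locking of the inter-event times}\label{sec:lock}

We now let the threshold vary near zero, under the following assumption.

\begin{enumerate}[label=\textbf{(A\arabic*)},resume=ass]
\item\label{A2} The eigenvalues of $A_c$ are non-real, and $A$ and $A_c$ are not both conformal.
\end{enumerate}

When $A_c$ has no real eigenvector, the function
\[
\omega(\theta):=\det[x_\theta,\ A_cx_\theta]/\norm{A_cx_\theta}
\]
has no zeros. A reflection of the coordinates preserves rule~\eqref{eq:rule} and both assumptions. We may therefore assume from now on that $\omega>0$.

\begin{lem}\thmtitle{The angle map for small thresholds}\label{lem:small}
Let $A_c$ have non-real eigenvalues. There is $\sigma_0>0$ such that $\tau_\sigma(\theta)$ and $\Phi_\sigma(\theta)$ extend to analytic functions of $(\theta,\sigma)\in\R\times[-\sigma_0,\sigma_0]$, with
\[
\Phi_\sigma(\theta)=\theta+\sigma\omega(\theta)+O(\sigma^2),\qquad \partial_\theta\Phi_\sigma>0,\qquad\partial_\sigma\Phi_\sigma>0 .
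\]
Under~\ref{A2}, we can choose $\sigma_0$ so that $\tau_\sigma$ is non-constant for all $\sigma\in(0,\sigma_0]$.
\end{lem}
\begin{proof}
Put $v:=A_cx_\theta$ and $\chi(\theta,\tau):=\tau\norm{\tau^{-1}\Psi(\tau)v}/\norm{G(\tau)x_\theta}$. This function is analytic for small $|\tau|$, and $\partial_\tau\chi(\theta,0)=\norm v>0$. The time $\tau_\sigma(\theta)$ is the first positive solution of $\chi=\sigma$. By the implicit function theorem, it is analytic and equals $\sigma/\norm v+O(\sigma^2)$. Since $G(\tau)=I+\tau A_c+O(\tau^2)$, the claims about $\Phi_\sigma$ follow.

The function $\sigma\mapsto\int_0^\pi(\partial_\theta\tau_\sigma)^2\dd\theta$ is analytic. If its zeros accumulate at $0$, it vanishes identically, and $\chi$ is independent of $\theta$. But
\[
\log\frac{\chi}{\tau}=\log\norm v+\tau\Big(\frac{v^TAv}{2\,v^Tv}-x_\theta^Tv\Big)+O(\tau^2).
\]
The first term makes $A_c$ a multiple of an orthogonal matrix, and hence conformal, as its eigenvalues are non-real. The second term then makes $A+A^T$ scalar, so $A$ is conformal. This contradicts~\ref{A2}.
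\end{proof}

We use the following facts about such a family~\cite[Chapters 11 and 12]{KH}. The function $\rho$ is continuous and non-decreasing, and it takes each irrational value at most once. It equals $p/q$ exactly when $\Phi_\sigma^q-\id-p\pi$ has a zero, and then every orbit approaches a periodic orbit. If $\rho$ is irrational, every forward orbit is dense, by Denjoy's theorem.

\begin{thm}\thmtitle{The rotation number is a devil's staircase}\label{thm:stair}
Consider system~\eqref{eq:sys} under rule~\eqref{eq:rule}, and let~\ref{A1} and~\ref{A2} hold. There is $\sigma_0>0$, with $\rho_0:=\rho(\sigma_0)>0$, such that the following hold for thresholds in $(0,\sigma_0)$.
\begin{enumerate}[label=(\roman*)]
\item For every reduced fraction $p/q\in(0,\rho_0)$, the set $I_{p/q}:=\rho^{-1}(p/q)$ is a compact interval of positive length. The union of these intervals is dense in $(0,\sigma_0)$.
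\item If $\sigma\in I_{p/q}$, then from every non-zero initial state the inter-event times converge to a periodic sequence of least period $q$. Only finitely many such sequences arise for each $\sigma$. For all but finitely many $\sigma\in I_{p/q}$, the convergence is exponential.
\item For every other $\sigma$, the inter-event times from every non-zero initial state are dense in the non-degenerate interval $[\min\tau_\sigma,\max\tau_\sigma]$.
\end{enumerate}
\end{thm}
\begin{proof}
Take $\sigma_0$ from Lemma~\ref{lem:small}, and reduce it so that $\rho_0$ is irrational and less than $1/3$.

(i) Let $\Delta(\theta,\sigma):=\Phi_\sigma^q(\theta)-\theta-p\pi$. Then $\partial_\sigma\Delta>0$ and $\Delta(\theta,0)<0<\Delta(\theta,\sigma_0)$. So the zero set of $\Delta$ is the graph $\sigma=S(\theta)$ of an analytic $\pi$-periodic function, and
\[
I_{p/q}=[\min S,\max S].
\]
A constant $S$ would be a porism, which Theorem~\ref{thm:porism} excludes. For density, note that $\rho$ takes a rational value on every open interval, since it is continuous and takes no irrational value twice.

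(ii) The periodic directions are the finitely many solutions of $S(\theta)=\sigma$ modulo $\pi$. Every orbit approaches one of these cycles, and $\tau_\sigma$ is Lipschitz. If $\sigma$ is not one of the finitely many critical values of $S$, then $\partial_\theta\Delta=-S'\partial_\sigma\Delta\neq0$ at each periodic point. All cycles are then hyperbolic, so the convergence is exponential.

It remains to find the least period of the inter-event times along a cycle. The cycle consists of $q\ge4$ distinct directions. By Lemma~\ref{lem:two}, the least period is $q$ or $q/2$. In the second case, $\Phi_\sigma^{q/2}$ acts on the cycle as the half turn of its cyclic order and preserves $\tau_\sigma$ there. So $\tau_\sigma$ takes values of the form $a,b,a,b$ at four directions in cyclic order. It then takes some value four times, contrary to Lemma~\ref{lem:two}.

(iii) The rotation number is irrational, so every forward orbit is dense. The function $\tau_\sigma$ is continuous and non-constant.
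\end{proof}

\begin{rem}\thmtitle{The symmetric exception is necessary}
If $A$ and $A_c$ are both conformal and $A_c$ has non-real eigenvalues, then $\Phi_\sigma$ is a translation and $\rho$ is strictly increasing near zero. Thus, under~\ref{A1}, either no small rational value is locked or every one is. \hfill$\bullet$
\end{rem}

The proof also reaches many systems that violate~\ref{A1}.

\begin{prop}\thmtitle{Locking spreads through analytic families}\label{prop:fam}
Let $A$ and $A_c$ depend analytically on a parameter $\mu$ in a connected open set $\Omega\subseteq\R^d$, and let $A_c$ have non-real eigenvalues throughout. If~\ref{A1} and~\ref{A2} hold at one parameter $\mu_0$, then the conclusions of Theorem~\ref{thm:stair} hold for almost every $\mu\in\Omega$.
\end{prop}
\begin{proof}
It suffices to treat a connected, relatively compact open subset $\Omega'$ containing $\mu_0$. The first part of Lemma~\ref{lem:small} holds uniformly on $\Omega'$. So there is $\rho_1>0$ such that, for every $p/q\in(0,\rho_1)$, the function $S(\theta,\mu)$ is defined and analytic on $\R\times\Omega'$. After reducing $\rho_1$, all these functions are non-constant in $\theta$ at $\mu_0$. Each analytic function $\mu\mapsto\int_0^\pi(\partial_\theta S)^2\dd\theta$ therefore vanishes only on a null set. Outside the union of these countably many sets, every $S$ is non-constant, and~\ref{A2} holds by Remark~\ref{rem:sym}. The proof of Theorem~\ref{thm:stair} used~\ref{A1} only to show that $S$ is non-constant.
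\end{proof}

\begin{cor}\thmtitle{Arbitrary plant matrices}\label{cor:ae}
For every $A$, the conclusions of Theorem~\ref{thm:stair} hold for almost every $A_c\in\R^{2\times2}$ with non-real eigenvalues.
\end{cor}
\begin{proof}
Apply Proposition~\ref{prop:fam} to the pairs $(tA,C)$, where $t\in\R$ and $C$ ranges over a component of the set of matrices with non-real eigenvalues. Both assumptions hold when $t=0$ and $C$ is not conformal. For $t>0$, a change of time scale turns $(tA,C)$ into $(A,C/t)$. The claim follows from Fubini's theorem in the coordinates $(t,C/t)$.
\end{proof}

\section{Size of the locked set and the average inter-event time}\label{sec:rare}

This section explains why the locking intervals are hard to see. For small $\sigma$, the asymptotic average inter-event time
\[
\tavg(\theta):=\lim_{n\to\infty}\frac1n\sum_{k<n}\tau_\sigma(\Phi_\sigma^k(\theta))
\]
exists for every $\theta$, since the angle map is a circle homeomorphism~\cite{RT}. It is the integral of $\tau_\sigma$ against an invariant probability measure.

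The next lemma is Neishtadt's averaging followed by Arnold's iteration. We include a proof because we need an exponentially small Diophantine constant. Let $\norm{g}_r$ denote the supremum on the strip $|\mathrm{Im}\,y|\le r$ of a holomorphic $1$-periodic function $g$ that is real on $\R$, and let $\langle g\rangle$ be its mean.

\begin{lem}\thmtitle{Linearization near the identity}\label{lem:kam}
Given $h\in(0,1]$ and $C_0>0$, there are $c_0,\rho_1>0$ with the following properties. Let $f=\id+\rho+g$ be a lift of a circle diffeomorphism with rotation number $\rho\in(0,\rho_1)$ and $\norm g_h\le C_0\rho^2$. Put $\gamma:=\e^{-c_0/\rho}$.
\begin{enumerate}[label=(\roman*),nosep]
\item There is an analytic change of coordinate on the circle, whose inverse maps the strip of half-width $h/2$ into that of half-width $h$, after which $\norm g_{h/2}\le\rho\gamma^2$.
\item If $\mathrm{dist}(n\rho,\Z)\ge\gamma n^{-2}$ for all $n\geq1$, then $H\circ f=H+\rho$ for a lift $H$ of a circle homeomorphism whose difference quotients lie in $[1/2,2]$.
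\end{enumerate}
\end{lem}
\begin{proof}
We first describe one step. Suppose that $\norm g_r\le\epsilon\le\delta<r/3$, and let $u$ satisfy $\norm u_{r-\delta}\le\delta$ and $\norm{u'}_{r-\delta}\le1/2$. Put $U:=\id+u$. By the contraction principle, $U^{-1}$ maps the strip of half-width $r-3\delta$ into that of half-width $r-2\delta$. Writing $U\circ f\circ U^{-1}=\id+\rho+\hat g$, we have $\hat g\circ U=g+u\circ f-u$. The rotation number is still $\rho$, so $\hat g$ has a real zero. Hence
\begin{equation}\label{eq:kam}
\norm{\hat g}_{r-3\delta}\le2\norm{\hat g-\langle g\rangle}_{r-3\delta}\le 2E+2\epsilon\norm{u'}_{r-\delta},
\end{equation}
where $E:=\norm{u(\cdot+\rho)-u+g-\langle g\rangle}_{r-2\delta}$.

(i) Let $L:=4\max\{1,C_0\}$ and $\delta:=L\rho$. Define $u$ by $\rho u'=\langle g\rangle-g$ and $u(0)=0$. As long as $\epsilon\le C_0\rho^2$, we have $\norm{u'}_r\le2\epsilon/\rho$ and $\norm u_r\le4\epsilon/\rho\le\delta$. Taylor's formula and Cauchy's estimate give $E\le\frac\rho2\norm{g'}_{r-2\delta}\le\epsilon/16$. So for small $\rho$, the step halves $\epsilon$. After $J:=\lfloor h/(6L\rho)\rfloor$ steps, the half-width is at least $h/2$ and the error is at most $C_0\rho^22^{-J}$. For small $\rho$ this is at most $\rho\gamma^2$, with $c_0:=h\log2/(12L)$.

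(ii) We continue from (i), now solving $u(\cdot+\rho)-u=\langle g\rangle-g$ exactly by Fourier series. Since $|\e^{2\pi in\rho}-1|\ge4\gamma n^{-2}$, both $\norm u_{r-\delta}$ and $\norm{u'}_{r-\delta}$ are at most $C_1\epsilon/(\gamma\delta^4)$, with $C_1$ absolute. At step $j\geq0$, take $\delta_j:=2^{-j}h/24$ and $\epsilon_j:=64^{-j}\gamma^2$. The two norms are then $O(4^{-j}\gamma)$, which is at most $\min\{\delta_j,1/128\}$ for small $\rho$. So~\eqref{eq:kam} bounds the new error by $\epsilon_{j+1}$, and the total loss of half-width is $h/4$.

Over all the steps of (i) and (ii), the norms of $u$ and $u'$ have sum $O(\rho)$. The compositions of the maps $U$ therefore converge uniformly on $\R$, and their derivatives lie in $[1/2,2]$. Their limit is $H$.
\end{proof}

\begin{thm}\thmtitle{Locking is exponentially rare and has an exponentially small effect on the average}\label{thm:rare}
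Consider system~\eqref{eq:sys} under rule~\eqref{eq:rule}, and let $A_c$ have non-real eigenvalues. There is $c>0$ such that, for all sufficiently small $s>0$ and $\sigma>0$,
\begin{enumerate}[label=(\roman*),nosep]
\item the thresholds in $(0,s)$ with rational rotation number have measure at most $\e^{-c/s}$;
\item at threshold $\sigma$, we have $|\tavg(\theta)-\tavg(\theta')|\le\e^{-c/\sigma}$ for all $\theta,\theta'$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $Z:=\int_0^\pi\dd\theta/\omega(\theta)$ and $Y(\theta):=Z^{-1}\int_0^\theta\dd\vartheta/\omega(\vartheta)$. By Lemma~\ref{lem:small}, the map $f_\sigma:=Y\circ\Phi_\sigma\circ Y^{-1}$ equals $\id+\sigma/Z+O(\sigma^2)$ uniformly on a fixed complex strip. Hence $\rho(\sigma)=\sigma/Z+O(\sigma^2)$, and Lemma~\ref{lem:kam} applies to $f_\sigma$ with fixed $h$ and $C_0$. Also $\partial_\sigma f_\sigma\geq1/(2Z)$ on $\R$ for small $\sigma$.

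(i) Call $\rho$ \emph{good} if it satisfies the hypothesis of Lemma~\ref{lem:kam}(ii), and \emph{bad} otherwise. The bad numbers form an open set that contains the rationals. For small $r$, their measure in $(0,r)$ is at most $\sum_{n\geq1}2\e^{-c_0/r}n^{-2}\le4\e^{-c_0/r}$.

Suppose that $\rho(\sigma_1)$ is good, with conjugacy $H$, and that $0<\sigma<\sigma_1$. Then
\[
H\circ f_\sigma\le H+\rho(\sigma_1)-\frac{\sigma_1-\sigma}{4Z}.
\]
Iterating this inequality gives $\sigma_1-\sigma\le4Z(\rho(\sigma_1)-\rho(\sigma))$. So if an interval of bad numbers has a good right endpoint, its preimage under $\rho$ is at most $4Z$ times as long.

For small $s$, the measure bound shows that there is a good $r\in(\rho(s),2\rho(s))$. Every component of the bad set in $(0,r)$ has a good right endpoint. Summing over the components bounds the measure in (i) by $16Z\e^{-c_0/(2\rho(s))}$, which is at most $\e^{-c/s}$ for a suitable $c$.

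(ii) Use the coordinate $y$ of Lemma~\ref{lem:kam}(i). In this coordinate, $\tau_\sigma=\sum_na_n\e^{2\pi iny}$ is uniformly bounded on the strip of half-width $h/2$, so $|a_n|\le C\e^{-\pi h|n|}$. Let $m_n$ be the integral of $\e^{2\pi iny}$ against any invariant probability measure. Invariance gives
\[
|1-\e^{2\pi in\rho}|\,|m_n|\le2\pi|n|\rho\gamma^2 .
\]
For $0<|n|\le1/(2\rho)$, the first factor is at least $4|n|\rho$, so $|m_n|\le2\gamma^2$. For larger $|n|$ we use $|m_n|\le1$. Hence $|\tavg(\theta)-a_0|\le C'(\gamma^2+\e^{-\pi h/(2\rho)})$ for every $\theta$, which proves the claim.
\end{proof}

\section{Examples}\label{sec:ex}

The assumptions can be checked by hand, as the following cases show.

\subsubsection*{Case 1:}
Consider the benchmark plant used in~\cite{T,RT,GM},
\[
A=\begin{bmatrix}0&1\\-2&3\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.
\]
It is resonant, with $\lambda_1=1$, $\lambda_2=2$, $l_1=[-2\ \ 1]$ and $l_2=[-1\ \ 1]$. With $\zeta:=K\iota$, we find
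\[
\eta_1=\frac{\zeta}{\zeta-2+i},\qquad\eta_2=\frac{\zeta}{\zeta-2+2i}.
\]
The equation $\eta_1^2=\eta_2$ holds only if $\zeta=0$ or $2\zeta=3-4i$, that is, if $K=0$ or $K=[3/2\ \ {-2}]$. Neither gain is stabilizing. So~\ref{A1} holds for \emph{every} stabilizing gain. As $A$ is not conformal, Theorem~\ref{thm:stair} applies to every stabilizing gain that gives non-real closed loop eigenvalues.

The gain $K=[0\ \ {-5}]$ gives Case 2 of~\cite{RT}, where the computed $\tavg$ is flat and the absence of periodic orbits is one of the explanations considered. As the threshold tends to zero, that explanation is correct for all but an exponentially small fraction of thresholds, and it fails on an open dense set. By Theorem~\ref{thm:rare}(ii), $\tavg$ is flat up to an exponentially small error in both situations. These statements are asymptotic, and they do not decide the particular threshold simulated in~\cite{RT}.

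\subsubsection*{Case 2:}
Consider $\ddot y+a_1\dot y+a_0y=u$, with state $(y,\dot y)$. The plant is non-resonant if $0<a_1^2\le4a_0$, or if $a_0=0$ and $a_1\neq0$. For the harmonic oscillator, $a_0=1$ and $a_1=0$, condition~\ref{A1}(c) holds. In all these cases $F$ has rank one for $K\ne0$, so it is not conformal. Theorem~\ref{thm:stair} therefore applies to every non-zero gain that gives non-real closed loop eigenvalues.

\subsubsection*{Case 3:}
The double integrator, $a_0=a_1=0$, is resonant. The gains $K=[k_1\ \ k_2]$ that give non-real closed loop eigenvalues form the connected open set $k_2^2+4k_1<0$. At $K=[-1/2\ \ 0]$, the matrix $A+2F$ is a rotation, so~\ref{A1}(c) and~\ref{A2} hold. By Proposition~\ref{prop:fam}, the conclusions of Theorem~\ref{thm:stair} hold for almost every gain in this set.

\section{Conclusion}\label{sec:concl}

We have described when the oscillating inter-event times of a planar system become exactly periodic in the limit. Under~\ref{A1} and~\ref{A2}, this happens on a dense union of intervals of small thresholds, every sufficiently large period occurs, and the intervals have exponentially small total length. Three questions remain open. The first is whether Theorem~\ref{thm:porism} holds for all resonant plants. The second is the true length of the intervals $I_{p/q}$, for which we prove positivity and an upper bound but no quantitative lower bound. The third is whether the same behavior occurs under the Lyapunov based triggering rules considered in~\cite{RT}.

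\end{document}
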